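# Exact Riccati Moment Conditions for Networked Control Systems with Error-Dependent MIMO Precoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a MIMO networked control system (NCS) in which the sensor chooses its amplify-and-forward (AF) precoder after seeing the estimation error, while the controller runs a Kalman filter. The Riccati matrix then need not be the error covariance, and we ask which of its moments still guarantees a finite mean square error (MSE). We assume an invertible plant matrix, nondegenerate Gaussian noise, and i.i.d. Rayleigh fading with at least as many antennas at each end as states. Let $s$ be the norm of the Riccati matrix. Among regular moment functions of at least linear growth, we find the weakest one whose time average certifies a finite average MSE under every causal policy. It is $s$ for stable plants and scalar plants with pole $\pm1$. It is $s\log s$ for unstable plants with no eigenvalue on the unit circle, and $s^2$ for vector plants with such an eigenvalue. We also prove that the rank-one event-driven precoder of Zhang, Lau and Zhang keeps all moments of the error bounded, for every positive gain, when its priority weight is bounded and uniformly positive definite.

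## I. Introduction

### A. Background

Remote estimation over a random channel is usually analyzed through the Riccati matrix $\Sigma_n$ of the Kalman filter. One shows that $\mathbb E\Sigma_n$ is bounded and concludes that the MSE is bounded [2], [3]. This is valid when the measurement matrices are independent of the noises, or depend only on the observations [4].

Zhang, Lau and Zhang [1] design a MIMO AF precoder of another kind. Both the decision to transmit and the direction of the transmitted combination of states depend on the estimation error, which the controller does not know. Their stability proof [1, Thm. 4] still reads the MSE from the Riccati matrix. Error-dependent transmission is known to change the controller's posterior, and in [5] the power rule is specially designed to keep that posterior tractable. For a general precoder, it remains to ask what the Riccati matrix says about the true error.

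The closest results come from adaptive estimation. Guo [6] bounds the tracking error of the Kalman algorithm for a drifting parameter with adapted regressors, under a conditional excitation condition. Zhou and Fang [7] obtain $L_2$ stability with random coefficients under conditional observability. These are sufficient conditions, and they do not identify the moment of $\Sigma_n$ that is needed. For a constant parameter, adaptive regressors cost a logarithmic factor [8], [9], and this factor is necessary [10], [11]. Those results have no process noise.

### B. Our Contribution

For the model of [1], under Assumption 1 below, we determine exactly which time-averaged moment of $s=\|\Sigma_n\|$ certifies a finite average MSE for all policies (Theorem 4).

| Plant matrix $A\in\mathbb R^{L\times L}$ | Exact moment |
|---|---|
| stable, or $L=1$ and $A=\pm1$ | $s$ |
| unstable, no eigenvalue on the unit circle | $s\log s$ |
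| $L\ge2$, an eigenvalue on the unit circle | $s^2$ |

Thus the usual first-moment test fails in the last two rows. Moreover, a two-dimensional random walk requires a higher moment than the exponentially unstable plant $A=2I$. Process noise turns the logarithmic price of adaptivity into a polynomial one.

The second row rests on a self-normalized inequality that needs no observability or excitation (Theorem 2). The third row rests on a policy that slightly tilts the measurement directions and produces a bias of order $N$, while $\mathbb E\|\Sigma_N\|=\mathcal O(N)$ (Theorem 3).

Finally, we prove directly that the event-driven structure of [1] is stable in all moments, for bounded and uniformly positive definite priority weights (Theorem 5).

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\rho(\cdot)$ the spectral radius. A matrix is *hyperbolic* if it has no eigenvalue of modulus one. We write $\langle X\rangle=\limsup_{N}\frac1N\sum_{n=1}^N\mathbb E X_n$. The positive constant $\kappa$ may change from line to line. It may depend on the model and on fixed exponents, but never on time, horizon or policy.

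## II. System Model

### A. MIMO Plant and Wireless Channel

The state $x_n\in\mathbb R^L$ and the received signal $y_n\in\mathbb C^{N_r}$ satisfy
$$x_{n+1}=Ax_n+Bu_n+w_n,\qquad y_n=H_nF_nx_n+z_n^{c}.$$
Here $x_0$ is known and $F_n\in\mathbb C^{N_t\times L}$ is the precoder.

**Assumption 1 (Plant and Channel).** The matrix $A$ is invertible and $L\le\min\{N_t,N_r\}$. We have $w_n\sim\mathcal N(0,W)$ with $W\succ0$, and $z_n^c\sim\mathcal{CN}(0,I)$. The entries of $H_n$ are $\mathcal{CN}(0,1)$. All these variables are independent.

Invertibility holds for every sampled continuous-time plant. After rescaling the state, we take $W\succeq I$.

### B. Information Structure and Kalman Receiver

Let $\mathcal F_n$ be generated by $H_0,\dots,H_n$ and by $w_k,z_k^c$ for $k<n$. Fix a maximum gain $\bar F>0$.

**Definition 1 (Precoding Policy [1]).** A policy is a sequence of $\mathcal F_n$-measurable precoders with $\mathrm{Tr}(F_n^\dagger F_n)\le\bar F$.

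Stack the real and imaginary parts of $\sqrt2H_nF_n$ into $C_n$, and those of $\sqrt2z_n^c$ into $z_n\sim\mathcal N(0,I_{2N_r})$. The augmented complex Kalman filter of [1, Problem 1] then has the real form
$$
\begin{aligned}
K_n&=\Sigma_nC_n^T(C_n\Sigma_nC_n^T+I)^{-1},\\
\Lambda_n&=(I-K_nC_n)\Sigma_n, & \Sigma_{n+1}&=A\Lambda_nA^T+W,\\
\Delta_n&=e_n-K_n(C_ne_n+z_n), & e_{n+1}&=A\Delta_n+w_n,
\end{aligned}\tag{1}
$$
with $e_0=0$ and $\Sigma_0=0$. Here $e_n$ is the prediction error and $\Delta_n=x_n-\hat x_n$ is the estimation error. All our results concern this receiver, which need not compute the conditional mean.

For $n\ge1$ we have $\Lambda_n^{-1}=\Sigma_n^{-1}+C_n^TC_n$ and $\Delta_n=\Lambda_n(\Sigma_n^{-1}e_n-C_n^Tz_n)$. Define
$$s_n=\|\Sigma_n\|,\qquad \xi_n=\Sigma_n^{-1}e_n,\qquad Q_n=e_n^T\Sigma_n^{-1}e_n,\qquad Q_0=0.$$
With $b=\|A\|^2+\|W\|$, we have $1\le s_{n+1}\le bs_n$. Also $|e_n|^2\le s_nQ_n$ and $Q_n\le s_n|\xi_n|^2$.

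Let $\zeta_n=(W^{-1/2}w_n,z_n)$, a standard Gaussian vector of dimension $d=L+2N_r$. Put $\Phi_n=A(I-K_nC_n)$ and $\Gamma_n=[W^{1/2},-AK_n]$. On every sample path, (1) gives
$$e_{n+1}=\Phi_ne_n+\Gamma_n\zeta_n,\qquad \Sigma_{n+1}=\Phi_n\Sigma_n\Phi_n^T+\Gamma_n\Gamma_n^T.\tag{2}$$

## III. Stability Certification Problem Formulation

**Definition 2 (Moment Function and Certificate).** A *moment function* is a map $\varphi:[1,\infty)\to[1,\infty)$ such that $\varphi(s)/s$ is nondecreasing and $\varphi(s)/s^p$ is nonincreasing for some $p\ge1$. It is a *certificate* if, for every policy,
$$\langle\varphi(s)\rangle<\infty\quad\Longrightarrow\quad\langle|\Delta|^2\rangle<\infty.$$

**Problem 1 (Riccati Certificates).** Determine all certificates of a given NCS.

We have $\mathbb E|e_{n+1}|^2=\mathbb E|A\Delta_n|^2+\mathrm{Tr}\,W$, and $A$ is invertible. We may therefore work with $e_n$ in place of $\Delta_n$.

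## IV. Exact Moment Conditions

In this section, we prove two upper bounds on the error and construct a policy with a large bias. We then solve Problem 1. Assumption 1 is in force throughout the paper.

### A. Upper Bound for General Plants

The use of $Q_n$ as a Lyapunov function is classical, see for example [6]. We need it in the following form.

**Lemma 1 (Dissipation Inequality).** On every sample path, $Q_{n+1}+\frac12|\xi_{n+1}|^2\le Q_n+2|\zeta_n|^2$.

**Theorem 1 (Second-Moment Bound).** For every policy and every $N$,
$$\sum_{n=1}^N\mathbb E|e_n|^2\le4(d+2)\sum_{n=1}^N\mathbb Es_n^2.$$
If $L=1$ and $A=\pm1$, the left side is also at most $30\sum_{n=1}^N\mathbb Es_n$.

*Proof:* See Appendix A for both statements. ∎

### B. Self-Normalized Bound for Hyperbolic Plants

Exponential forgetting of a time-varying Kalman filter is usually derived from uniform detectability [12]. The next lemma assumes nothing about the measurements. It was suggested by the Combes–Thomas principle [13] that a spectral gap forces exponential decay of a Green's function. Write $\Phi_{n,k}=\Phi_{n-1}\cdots\Phi_k$, with $\Phi_{n,n}=I$.

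**Lemma 2 (Forgetting without Observability).** Let $A$ be hyperbolic. There are $\kappa$ and $\gamma\in(0,1)$, depending only on $(A,W)$, such that for every sequence $(C_k)$,
$$\Phi_{n,k}\Sigma_k\Phi_{n,k}^T\preceq\kappa\gamma^{2(n-k)}\Sigma_n^2,\qquad 1\le k\le n.$$

**Theorem 2 (Self-Normalized Error Bound).** Let $A$ be hyperbolic and $0<\theta<1$. There are $\beta,\kappa$, depending only on $(A,W,N_r,\theta)$, such that for every policy and every $n\ge1$,
$$\mathbb E\big[s_n^{-\beta}\exp(\theta Q_n/2)\big]\le\kappa,\tag{3}$$
$$\mathbb E|e_n|^2\le\kappa\,\mathbb E[s_n(1+\log s_n)].\tag{4}$$

*Proof:* See Appendix B for both statements. ∎

By Markov's inequality, (3) gives $Q_n\le\frac2\theta\log(\kappa s_n^\beta/\delta)$ with probability at least $1-\delta$. The controller can therefore form a valid confidence ellipsoid without knowing the policy.

### C. Bias Created by Error-Dependent Precoding

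Correlating a regressor with the current error is the idea behind lower bounds in adaptive regression [8], [11]. With process noise, it creates a bias of order $\sqrt N$ nominal standard deviations in $N$ slots.

**Theorem 3 (Bias under Tilted Measurements).** Let $L\ge2$, and let $A$ have an eigenvalue of modulus $\mu\ge1$. Put $r_n=\sum_{j=0}^{n-1}\mu^{2j}$ and fix $p\ge1$. There is $\kappa$ such that, for every $N\ge6$, some policy satisfies
$$\mathbb Es_n^p\le\kappa r_n^p\quad(1\le n\le N),\qquad |\mathbb Ee_n|^2\ge Nr_n/\kappa\quad(N/2\le n\le N).$$

*Proof:* See Appendix C. ∎

**Remark 1 (Sharpness of Theorem 2).** By Jensen's inequality, (3) implies $\mathbb EQ_N\le\kappa(1+\log\mathbb Es_N)$. The policy of Theorem 3 has $\mathbb EQ_N\ge|\mathbb Ee_N|^2/\mathbb Es_N\ge N/\kappa$. If $\mu>1$, it attains the logarithmic order. If $\mu=1$, it violates (3) for large $N$. Hence, for $L\ge2$, a bound of the form (3) holds exactly when $A$ is hyperbolic.

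### D. Classification of the Certificates

**Theorem 4 (Exact Riccati Moment Condition).** Define $\varphi_A$ as follows:

- (a) $\varphi_A(s)=s$, if $\rho(A)<1$, or if $L=1$ and $A=\pm1$;
- (b) $\varphi_A(s)=s(1+\log s)$, if $A$ is hyperbolic and $\rho(A)>1$;
- (c) $\varphi_A(s)=s^2$, if $L\ge2$ and $A$ is not hyperbolic.

For every $\bar F>0$, a moment function $\varphi$ is a certificate if and only if
$$\liminf_{s\to\infty}\varphi(s)/\varphi_A(s)>0.$$
In cases (b) and (c), there is also a policy with $\sup_n\mathbb Es_n<\infty$ and $\sup_n\mathbb E|\Delta_n|^2=\infty$.

*Proof:* See Appendix D. ∎

## V. Stability of Event-Driven Rank-One Precoding

By Theorem 4, a bound on $\mathbb E\Sigma_n$ alone cannot establish stability of an error-dependent precoder. In this section, we give a direct proof for the precoder of [1, Thm. 3].

Let the priority function have gradient $P\Delta$. Here $P=P(\Sigma)$ is symmetric and measurable in $\Sigma$, with spectrum in a fixed interval $[m_1,m_2]\subset(0,\infty)$. Let $\tau>0$ be the slot duration and $\lambda>0$ the power price. For $\Delta\ne0$ define
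$$\psi=\Sigma P\Delta,\qquad \nu=\frac{\Delta^T\psi+|\Delta||\psi|}{\tau},\qquad q\propto\frac{\Delta}{|\Delta|}+\frac{\psi}{|\psi|},\quad |q|=1,\tag{5}$$
and put $\nu=0$ for $\Delta=0$.

Let $\sigma_n$ be the largest eigenvalue of $H_n^\dagger H_n$, with unit eigenvector $\omega_n$. The *event-driven policy* evaluates (5) at $(\Delta_{n-1},\Sigma_n)$. It sends $F_n=\sqrt{\bar F}\,\omega_nq^T$ if $\sigma_n\nu>\lambda$, and $F_n=0$ otherwise.

**Theorem 5 (Stability in All Moments).** For such $P$ and all $\bar F,\lambda,\tau>0$, the event-driven policy satisfies
$$\sup_n\mathbb E\big[s_n^p+|\Delta_n|^p\big]<\infty\qquad\text{for every }p\ge1.$$
If $u_n=\Psi\hat x_n$ with $\rho(A+B\Psi)<1$, then also $\sup_n\mathbb E|x_n|^p<\infty$.

*Proof:* See Appendix E. ∎

**Remark 2 (Scope).** The two-regime weights computed in [1] depend on $\Delta$ and need not be positive definite, so Theorem 5 does not cover them. We also make no claim about the explicit MSE bound in [1, Thm. 4].

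## VI. Summary

Under Assumption 1, the Riccati moment that certifies stability against all causal precoders is $s$, $s\log s$ or $s^2$. The case is determined by the dimension and the spectrum of the plant matrix. For hyperbolic plants, a logarithmic enlargement restores the Kalman confidence ellipsoid. For vector plants with an eigenvalue on the unit circle, it does not. Event-driven rank-one precoding with a bounded, uniformly positive definite weight is nevertheless stable in all moments.

## Appendix A: Proof of Lemma 1 and Theorem 1

*A. Dissipation.* Put $a=\Phi_n^T\xi_{n+1}$ and $h=\Gamma_n^T\xi_{n+1}$. By (2),
$$Q_{n+1}=2\xi_{n+1}^Te_{n+1}-\xi_{n+1}^T\Sigma_{n+1}\xi_{n+1}=(2a^Te_n-a^T\Sigma_na)+(2h^T\zeta_n-|h|^2).$$
The first bracket is at most $Q_n$, and the second is at most $2|\zeta_n|^2-|h|^2/2$. Since $\Gamma_n\Gamma_n^T\succeq I$, we have $|h|\ge|\xi_{n+1}|$. This proves Lemma 1.

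*B. General plants.* By convexity and Lemma 1,
$$Q_n^3-Q_{n-1}^3\le3Q_n^2(Q_n-Q_{n-1})\le3Q_n^2\Big(2|\zeta_{n-1}|^2-\frac{Q_n}{2s_n}\Big).$$
Let $Y=\sum_{n=1}^NQ_n^3/s_n$. Summation and Hölder's inequality give
$$Y\le4\sum Q_n^2|\zeta_{n-1}|^2\le4Y^{2/3}\Big(\sum s_n^2|\zeta_{n-1}|^6\Big)^{1/3}.$$
The variable $s_n$ is $\mathcal F_{n-1}$-measurable, hence independent of $\zeta_{n-1}$. Also $\mathbb E|\zeta_{n-1}|^6=d(d+2)(d+4)\le(d+2)^3$. Therefore $\mathbb EY\le64(d+2)^3\sum\mathbb Es_n^2$. The first claim follows from
$$\sum\mathbb E|e_n|^2\le\sum\mathbb E[s_nQ_n]\le(\mathbb EY)^{1/3}\Big(\sum\mathbb Es_n^2\Big)^{2/3}.$$

*C. Scalar plants with $A=\pm1$.* Rescale so that $W=1$, and let $V(e,\Sigma)=e^4-8e^2\Sigma+34\Sigma^2\ge0$. Put $t=\Lambda_n/\Sigma_n\in(0,1]$. Given $\mathcal F_n$, the error $\Delta_n$ is Gaussian with mean $te_n$ and variance $t(1-t)\Sigma_n$. Hence
$$\mathbb E[V(\Delta_n,\Lambda_n)\mid\mathcal F_n]=\Sigma_n^2\big[t^4(Q_n^2-6Q_n+3)-2t^3(Q_n-1)+29t^2\big].$$
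With $y=tQ_n$, the $t$-derivative of the bracket is at least $t(4y^2-30y+58)>0$. The right side is thus at most its value at $t=1$, which is $V(e_n,\Sigma_n)$.

The prediction step changes $\mathbb EV$ by
$$\mathbb E[-2\Delta_n^2+60\Lambda_n+29]\le60\,\mathbb E\Sigma_{n+1}-2\,\mathbb Ee_{n+1}^2.$$
Summing from $V(\Delta_0,\Lambda_0)=0$ proves the second claim.

## Appendix B: Proof of Lemma 2 and Theorem 2

*A. Forgetting.* Fix $a\in\mathbb R^L$. For $0\le k\le n$ put
$$a_k=\Phi_{n,k}^Ta,\qquad h_k=\Sigma_ka_k,\qquad E_k=a_k^Th_k.$$
Since $\Sigma_k\Phi_k^T=\Lambda_kA^T$, we have $Ah_k=(\Sigma_{k+1}-W)a_{k+1}$. Together with (2), this gives
$$h_{k+1}=Ah_k+Wa_{k+1},\qquad E_{k+1}-E_k=|\Gamma_k^Ta_{k+1}|^2\ge|a_{k+1}|^2,\tag{6}$$
with $h_0=0$ and $E_0=0$.

There is a symmetric, possibly indefinite, matrix $X$ with $A^TXA-X\succeq2I$. To construct it, split $A$ into stable and unstable blocks $A_s,A_u$. Take the blocks $-\sum_{j\ge0}(A_s^j)^TA_s^j$ and $\sum_{j\ge1}(A_u^{-j})^TA_u^{-j}$, return to the original basis, and rescale.

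By (6), for a large constant $\kappa_0$ the sequence $h_k^TXh_k+\kappa_0E_k$ has increments at least $|h_k|^2+|a_{k+1}|^2$. It starts at zero, so it is nonnegative. Thus $U_k=h_k^TXh_k+2\kappa_0E_k$ satisfies $U_k\ge\kappa_0E_k$. Using (6) and $E_{k+1}=a_{k+1}^Th_{k+1}$, we also have
$$U_{k+1}\le\kappa(|h_k|^2+|a_{k+1}|^2)\le\kappa(U_{k+1}-U_k).$$
Hence $U_k\le\gamma^2U_{k+1}$ for some $\gamma\in(0,1)$. Finally, $U_n\le\kappa|\Sigma_na|^2$ because $\Sigma_n\succeq I$. Therefore $E_k\le\kappa\gamma^{2(n-k)}|\Sigma_na|^2$, which is Lemma 2.

*B. Exponential moment.* On $\{Q_n>0\}$ take $a=\xi_n/\sqrt{Q_n}$. Then $E_n=1$ and $|\Sigma_na|^2\le s_n$. Put $f_j=\Gamma_{n-j}^Ta_{n-j+1}$ for $1\le j\le n$. By (2), (6) and Lemma 2,
$$\sqrt{Q_n}=\sum_jf_j^T\zeta_{n-j},\qquad\sum_j|f_j|^2=1,\qquad|f_j|^2\le\kappa s_n\gamma^{2j}.$$
For an integer $m\ge0$, let $Y_m=\sum_j\gamma^{(j-m)^+}|\zeta_{n-j}|^2$. The weighted Cauchy–Schwarz inequality gives
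$$Q_n\le(1+\kappa s_n\gamma^{2m})Y_m\qquad\text{for all }m\text{ simultaneously}.$$

Fix $\theta'\in(\theta,1)$. Let $m_*$ be the least $m$ for which the prefactor is at most $\theta'/\theta$. Then $m_*\le\kappa(1+\log s_n)$. Since $1-\theta't\ge(1-\theta')^t$ for $t\in[0,1]$, each deterministic $m$ satisfies
$$\mathbb E\exp(\theta'Y_m/2)=\prod_j\big(1-\theta'\gamma^{(j-m)^+}\big)^{-d/2}\le\exp(\kappa_1(m+1))$$
for a constant $\kappa_1$. Summing over the possible values of $m_*$ yields
$$\mathbb E\exp\big(\theta Q_n/2-(\kappa_1+1)m_*\big)\le\sum_{m\ge0}\exp(\kappa_1-m).$$
This proves (3).

For (4), apply $xy\le x\log x+\exp(y)$ with $x=s_n$ and $y=\theta Q_n/2-\beta\log s_n$. Then use (3) and $|e_n|^2\le s_nQ_n$.

## Appendix C: Proof of Theorem 3

*A. Good slots.* For $g\in(0,1]$, call slot $k$ *good* if the $L$-th largest eigenvalue of $H_k^\dagger H_k$ is at least $Lg/\bar F$. Choose $g$ so small that the probability $\alpha$ of a bad slot satisfies $\alpha b^p\le1/2$.

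In a good slot, the sensor can realize any real matrix $C$ with at most $L$ rows and $\|C\|_F^2\le2Lg$. Indeed, pad $C$ with zero rows to make it square. Let $H_kV=UD$ collect the $L$ leading singular triples, and send $F_k=VD^{-1}C/\sqrt2$. This precoder is feasible. It gives $C_k=U'C$, where the stacked real and imaginary parts $U'$ of $U$ have orthonormal columns. The filter then coincides with the one having matrix $C$ and noise $U'^Tz_k$. Given the channel, this noise is standard Gaussian, and we again denote it by $z_k$.

*B. A baseline policy.* Take $v_0\ne0$ in the span of the real and imaginary parts of an eigenvector whose eigenvalue has modulus $\mu$. Put $v_k=A^kv_0$, so that $\mu^k/\kappa\le|v_k|\le\kappa\mu^k$. Let the columns of $O_k$ form an orthonormal basis of $v_k^\perp$.

The baseline uses $C_k=\sqrt g\,O_k^T$ in good slots and $C_k=0$ in bad slots. Thus $C_kv_k=0$ always. In this appendix, symbols without a tilde refer to the baseline. Given the whole channel sequence $H$, we have $e_k\sim\mathcal N(0,\Sigma_k)$.

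Compare the Kalman filter with the linear filter having gain $O_k/\sqrt g$ in good slots and zero otherwise. In a good slot, the latter projects its error onto $v_k$ and adds noise of bounded covariance. Let $k+T_k$ be the first good slot at or after $k$. The transition matrix of this filter from $k$ to $n$ has squared norm at most $\kappa b^{T_k}\mu^{2(n-k)}$. Optimality of the Kalman filter given $H$ yields
$$s_n\le\kappa\sum_{k=1}^nb^{T_k}\mu^{2(n-k)}.$$
Since $\mathbb Eb^{pT_k}\le2$, Minkowski's inequality gives
$$\mathbb Es_n^p\le\kappa r_n^p.\tag{7}$$

*C. Least-squares representation.* Fix $n\le N$. For a path $h=(h_1,\dots,h_n)$, with $h_0=0$, define
$$\mathcal Dh=\Big(\big(W^{-1/2}(h_{i+1}-Ah_i)\big)_{i=0}^{n-1},\ (-C_ih_i)_{i=1}^{n-1}\Big).$$
Let $\zeta$ stack the corresponding noises $W^{-1/2}w_i$ and $z_i$. Put $G=(\mathcal D^T\mathcal D)^{-1}$ and $\varepsilon=G\mathcal D^T\zeta$, the minimizer of $|\mathcal Dh-\zeta|^2$.

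Eliminate $h_1,\dots,h_{k-1}$ by completing squares. By (1), what remains is, up to a constant,
$$(h_k-e_k)^T\Sigma_k^{-1}(h_k-e_k)+\sum_{i=k}^{n-1}\Big(|W^{-1/2}(h_{i+1}-Ah_i-w_i)|^2+|C_ih_i+z_i|^2\Big).\tag{8}$$
The matrix of the quadratic part of (8) is a Schur complement, so its inverse is $(G_{ij})_{i,j\ge k}$. In particular, $\varepsilon_n=e_n$ and $G_{nn}=\Sigma_n$. These identities are algebraic and hold for arbitrary measurement matrices.

For the baseline, the matrix of (8) maps $(v_k,\dots,v_n)$ to $(\Sigma_k^{-1}v_k,0,\dots,0)$. Define
$$j_k=v_k^T\Sigma_k^{-1}v_k,\qquad \ell_k=\Sigma_k^{-1}v_k/\sqrt{j_k}.$$
Then $|\ell_k|\le1$, and
$$G_{mk}\ell_k=v_m/\sqrt{j_k}\quad(m\ge k),\qquad\ell_k^TG_{kk}\ell_k=1.\tag{9}$$
The noises in the sum in (8) are centered given $\mathcal F_k$ and $H$. Hence
$$\mathbb E[\varepsilon_k\mid\mathcal F_k,H]=G_{kk}\Sigma_k^{-1}e_k.\tag{10}$$
Also $G_{kk}\succeq((\mathcal D^T\mathcal D)_{kk})^{-1}\succeq I/\kappa$.

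Finally, $j_k$ is the minimum of $|\mathcal Dh|^2$ over paths of length $k$ ending at $v_k$. Optimizing over paths $h_i=t_iv_i$ gives $1/j_k\ge\sum_{i=1}^k|v_i|^{-2}$. Consequently,
$$\frac{|v_n|^2}{j_k}\ge\frac1\kappa\sum_{i=1}^k\mu^{2(n-i)}\ge\frac{k\,r_n}{\kappa n}.\tag{11}$$

*D. The tilted policy.* Let $c_k^T$ be the first row of $\sqrt g\,O_k^T$. Call $k\in\{2,\dots,N-1\}$ *tilted* if slots $k-1$ and $k$ are both good. For such $k$ we have $A^Tc_k\perp v_{k-1}$ and $O_{k-1}^T\Lambda_{k-1}O_{k-1}\preceq I/g$. Hence $c_k^T\Sigma_kc_k\le b$.

Fix $0<\delta\le\min\{1/2,\sqrt g\}$. The new policy agrees with the baseline, except that in tilted slots it replaces $c_k$ by
$$c_k+\frac{\delta}{\sqrt N}\,\varrho_k\ell_k,\qquad\varrho_k=-\operatorname{sign}(c_k^Te_k).$$
The baseline error $e_k$ is $\mathcal F_k$-measurable, so the policy is causal. It is feasible because the new matrix has squared Frobenius norm at most $(L+2)g\le2Lg$.

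Write $\tilde{\mathcal D}=\mathcal D+\mathcal R$. The matrix $\mathcal U=\mathcal DG^{1/2}$ has orthonormal columns. By (9), the matrix $\mathcal E=\mathcal RG^{1/2}$ satisfies $\|\mathcal E\|\le\|\mathcal E\|_F\le\delta$. It follows that $\tilde G\preceq(1-\delta)^{-2}G$ and $\tilde s_n\le4s_n$. With (7), this proves the first claim.

*E. The bias.* The pseudoinverse has the expansion
$$(\mathcal U+\mathcal E)^+=\mathcal U^T+\mathcal E^T(I-\mathcal U\mathcal U^T)-\mathcal U^T\mathcal E\,\mathcal U^T+\mathcal O(\delta^2),$$
where the remainder is bounded in spectral norm with an absolute constant. Therefore
$$\tilde\varepsilon=\varepsilon+G\mathcal R^T(\zeta-\mathcal D\varepsilon)-G\mathcal D^T\mathcal R\varepsilon+G^{1/2}\mathcal O(\delta^2)\zeta.$$
Let $a=v_n/|v_n|$ and $f_k=G_{kn}a$. Let $z_{k,1}$ be the first entry of $z_k$. Summing over tilted $k<n$, we obtain
$$a^T\tilde e_n=a^Te_n-\frac{\delta}{\sqrt N}\sum_k\varrho_k\Big[(\ell_k^Tf_k)(z_{k,1}+c_k^T\varepsilon_k)+(c_k^Tf_k)\,\ell_k^T\varepsilon_k\Big]+\mathcal O(\delta^2)\sqrt{s_n}\,|\zeta|.\tag{12}$$

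Condition on $H$, which fixes $G$, $\ell_k$ and $f_k$. Both $e_n$ and $\varrho_kz_{k,1}$ have mean zero. By (10) and Gaussian regression,
$$\mathbb E[-\varrho_k\varepsilon_k\mid H]=\sqrt{\frac2\pi}\,\frac{G_{kk}c_k}{\sqrt{c_k^T\Sigma_kc_k}}.$$
By (9), $\ell_k^TG_{kk}c_k=v_k^Tc_k/\sqrt{j_k}=0$. The second product in the bracket of (12) thus contributes nothing. For the first product, (9) gives $\ell_k^Tf_k=|v_n|/\sqrt{j_k}$, and we have $c_k^TG_{kk}c_k/\sqrt{c_k^T\Sigma_kc_k}\ge1/\kappa$.

Each $k\in\{2,\dots,n-1\}$ is tilted with probability at least $1/4$. Using (7), (11) and $\mathbb E|\zeta|^2\le\kappa n$, we find for $N/2\le n\le N$ that
$$\mathbb E\,a^T\tilde e_n\ge\frac{\delta}{\kappa\sqrt N}\sum_{k=2}^{n-1}\sqrt{\frac{kr_n}{n}}-\kappa\delta^2\sqrt{nr_n}\ge\Big(\frac{\delta}{\kappa'}-\kappa'\delta^2\Big)\sqrt{Nr_n}.$$
The constant $\kappa'$ does not depend on $\delta$ or $N$. A small fixed $\delta$ proves the second claim.

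## Appendix D: Proof of Theorem 4

*A. Sufficiency.* If the lower limit is positive, then $\varphi_A\le\kappa\varphi$. Theorem 1 settles case (c) and the scalar part of (a). Inequality (4) settles case (b). If $\rho(A)<1$, then $\Sigma_n\preceq\sum_{j\ge0}A^jW(A^j)^T$, so (4) bounds the MSE under every policy.

*B. Resetting.* In case (a) the lower limit is always positive. It remains to treat (b) and (c) when it is zero. Take $p$ from Definition 2, and define good slots as in Appendix C.

The *reset policy* uses $C_k=\sqrt gI$ in good slots and zero otherwise. A good slot $k$ gives $s_{k+1}\le b/g$, and a bad slot gives $s_{k+1}\le bs_k$. Suppose this policy is used from slot $N\ge1$ onward, on an event $\mathcal A$ determined by $(H_0,w_0)$. Decomposing according to the last good slot and using $\alpha b^p\le1/2$, we get
$$\mathbb E[\varphi(s_{N+m})\mid\mathcal A]\le2^{-m}\,\mathbb E[\varphi(s_N)\mid\mathcal A]+2\varphi(b/g).\tag{13}$$

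We shall choose disjoint events $\mathcal A_i$ of this kind and horizons $N_i\uparrow\infty$, for $i\ge1$. On $\mathcal A_i$, the sensor follows a special policy before slot $N_i$ and the reset policy from then on. Outside these events it always follows the reset policy.

*C. Necessity in case (c).* Choose $N_i\ge6$ with $\varphi(N_i)\le4^{-i}N_i^2$. Let $\mathcal A_i$ depend only on $H_0$ and have probability $2^{-i}/\varphi(N_i)$. On $\mathcal A_i$ use the policy of Theorem 3 with $\mu=1$ and $N=N_i$. That policy does not use $H_0$.

We have $\varphi(s)\le\varphi(N_i)\max\{1,s/N_i\}^p$. Theorem 3 and (13) therefore give $\mathbb E[\varphi(s_n)\mid\mathcal A_i]\le\kappa\varphi(N_i)$ for all $n$. Hence $\sup_n\mathbb E\varphi(s_n)<\infty$. On the other hand,
$$\frac1{N_i}\sum_{n\le N_i}\mathbb E|e_n|^2\ge\Pr(\mathcal A_i)\frac{N_i^2}{\kappa}\ge\frac{2^i}{\kappa}.$$
So $\varphi$ is not a certificate.

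*D. Necessity in case (b).* Let $M_n=\|A^{n-1}\|^2$ and $\rho=\rho(A)>1$. By the Jordan form, $M_n$ is comparable to $n^{2k}\rho^{2n}$ for some integer $k\ge0$. Since $\varphi(s)/s$ is nondecreasing, we can choose large $N_i$ with
$$\varphi(M_{N_i})\le4^{-i}N_iM_{N_i}.$$
Put $t_i=N_i/\varphi(M_{N_i})$, which is at most $\exp(-N_i/\kappa)$.

Let $a_i$ be a leading unit right singular vector of $A^{N_i-1}$. Define $R_i$ by $\Pr(|a_i^Tw_0|\ge R_i)=t_i$. The Gaussian tail gives $R_i^2\ge N_i/\kappa$. Take disjoint events of probabilities $2^{-i}$ that depend only on $H_0$, and intersect the $i$-th with $\{|a_i^Tw_0|\ge R_i\}$ to obtain $\mathcal A_i$. On $\mathcal A_i$ the sensor is silent before slot $N_i$.

During this silence, $s_n\le\kappa M_n\le\kappa\rho^{-2(N_i-n)}M_{N_i}$. By Definition 2 and (13), there is $\gamma_1\in(0,1)$ such that
$$\mathbb E[\varphi(s_n)\mid\mathcal A_i]\le\kappa+\kappa\gamma_1^{|n-N_i|}\varphi(M_{N_i})\qquad\text{for all }n.\tag{14}$$
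Moreover, $\frac1N\sum_{n\le N}\gamma_1^{|n-N_i|}\le\kappa/N_i$ for every $N$. Thus
$$\langle\varphi(s)\rangle\le\kappa+\kappa\sum_i2^{-i}t_i\varphi(M_{N_i})/N_i<\infty.$$
On $\mathcal A_i$, the error $e_{N_i}$ equals $A^{N_i-1}w_0$ plus an independent centered term. Hence
$$\frac1{N_i}\mathbb E|e_{N_i}|^2\ge\frac{2^{-i}t_iM_{N_i}R_i^2}{N_i}\ge\frac{2^i}{\kappa},$$
and $\varphi$ is not a certificate.

*E. The last assertion.* Take $\varphi(s)=s$. In case (c), the policy of part C already has the required properties. In case (b), repeat part D with $N_i\ge4^i$ and $t_i=1/M_{N_i}$. Then (14) gives $\sup_n\mathbb Es_n<\infty$, while $\mathbb E|e_{N_i}|^2\ge2^{-i}N_i/\kappa\to\infty$.

## Appendix E: Proof of Theorem 5

We show that when $\Sigma_n$ is large, with high probability either Lemma 1 dissipates a large amount or the sensor transmits in a highly informative direction.

*A. A geometric estimate.*

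**Lemma 3.** Fix $R,\eta>0$. There is $S$ with the following property. Let $\Sigma\succeq I$ have norm $s\ge S$ and leading unit eigenvector $v$. Then the set
$$\mathcal X(\Sigma)=\{\Delta:\ |\Delta|\le Rs,\ \text{and either }\nu\le R\text{ or }q^T\Sigma q\le R\}$$
meets every line parallel to $P^{-1}v$ in a set of length at most $\eta$.

*Proof:* The angle between $\Delta$ and $P\Delta$ is at most $\vartheta=\arccos(m_1/m_2)<\pi/2$. The angle between $P\Delta$ and $\psi$ is less than $\pi/2$. Since $q$ bisects $\Delta$ and $\psi$, the constant $c_0=\cos(\pi/4+\vartheta/2)>0$ satisfies
$$q^T\psi\ge c_0|\psi|,\qquad\tau\nu\ge2c_0^2|\Delta||\psi|.$$

Parametrize the line as $\Delta=\Delta^\circ+tP^{-1}v$, where $v^TP\Delta^\circ=0$. Then $\psi=\psi^\circ+stv$ with $\psi^\circ\perp v$. Put $r=|\psi^\circ|/s$. Discard the range $|t|<\eta'=m_1\eta/4$, which is a segment of length at most $\eta/2$. For the remaining $t$ we have $\tau\nu\ge2c_0^2s\eta'^2/m_2$. Thus $\nu>R$ once $s$ is large.

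Consider a remaining point of $\mathcal X(\Sigma)$. It has $q^T\Sigma q\le R$, so Cauchy–Schwarz gives
$$c_0^2|\psi|^2\le(q^T\Sigma q)(\psi^T\Sigma^{-1}\psi)\le Rm_2|\psi||\Delta|.$$
With $R_1=Rm_2/c_0^2$, it follows that
$$\sqrt{r^2+t^2}\le R_1R,\qquad|\Delta|\ge s\eta'/R_1.$$
So $|\Delta-\Delta^\circ|$ is bounded, while $|\Delta|\to\infty$ as $s\to\infty$. Hence $\Delta^\circ\neq0$, and the directions of $\Delta$ and $\Delta^\circ$ differ by $o(1)$.

Also $|v^Tq|\le\sqrt{R/s}$. The definition of $q$ now gives
$$\frac{t}{\sqrt{r^2+t^2}}=-\frac{v^T\Delta^\circ}{|\Delta^\circ|}+o(1),$$
uniformly over $\Sigma$ and the line. The first term on the right does not depend on $t$. Its modulus is at most $\sin\vartheta<1$, because $v\perp P\Delta^\circ$. Since $r\le R_1R$, solving for $t$ confines it to an interval of length $o(1)$. ∎

*B. A drift inequality.* Under the event-driven policy, $C_n^TC_n=c_nc_n^T$. Here $c_n=\sqrt{2\bar F\sigma_n}\,q$ in active slots and $c_n=0$ otherwise. Define
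$$I_n=\log\frac{1+c_n^T\Sigma_nc_n}{1+|c_n|^2}\ge0,\qquad\kappa_0=L\log(2b).$$
Since $\Sigma_n\succeq I$,
$$\det\Sigma_{n+1}\le b^L\det(I+\Lambda_n)=b^L\frac{\det(I+\Sigma_n^{-1}+c_nc_n^T)}{\det(\Sigma_n^{-1}+c_nc_n^T)}\le\exp(\kappa_0-I_n)\det\Sigma_n.$$
Fix $p\ge1$ and put $\theta=1/(16p)$. Let $Z_n=\log\det\Sigma_{n+1}+\theta Q_n\ge0$. For $n\ge2$, Lemma 1 gives
$$Z_n\le Z_{n-1}+\kappa_0+2\theta|\zeta_{n-1}|^2-\big(I_n+\tfrac\theta2|\xi_n|^2\big).\tag{15}$$

*C. Exceptional events.* Choose constants in the following order.

1. Choose $D>0$ with $\exp(p(\kappa_0-D))\,2^{(d+1)/4}\le1/2$. Put $\epsilon=\exp(-4pD)$ and $X=\sqrt{2D/\theta}$.
2. Choose $R_0$ with $\Pr(\sigma_n<1/R_0)+\Pr(\sigma_n>R_0)+\Pr(|w_n|>R_0)\le\epsilon/2$.
3. Choose $R$ larger than $\|A^{-1}\|(X+R_0)$, $\lambda R_0$ and $(1+R_0/(2\bar F))\exp(D)$.
4. Take $S$ from Lemma 3 with $\eta=\frac\epsilon2(1+2\bar FR_0)^{-1/2}$.

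For $n\ge2$, let $\mathcal M_n\in\mathcal F_n$ be the union of the events
$$\{\sigma_n<1/R_0\},\quad\{\sigma_{n-1}>R_0\},\quad\{|w_{n-1}|>R_0\},\quad\{s_n\ge S,\ \Delta_{n-1}\in\mathcal X(\Sigma_n)\}.$$

Condition on $\mathcal F_{n-2}$, $z_{n-2}$ and $H_{n-1}$. This fixes $\Delta_{n-2}$, $C=C_{n-1}$, $K=K_{n-1}$ and $\Sigma_n$. The error $\Delta_{n-1}$ is then Gaussian, with covariance
$$(I-KC)W(I-KC)^T+KK^T\succeq(W^{-1}+C^TC)^{-1}\succeq(1+2\bar F\sigma_{n-1})^{-1}I.$$
The first inequality holds because the middle matrix is the minimum over all gains $K$. If $\sigma_{n-1}\le R_0$, the conditional density of $\Delta_{n-1}$ along any line is therefore at most $(1+2\bar FR_0)^{1/2}$. Lemma 3 yields
$$\Pr(\mathcal M_n\mid\mathcal F_{n-2})\le\epsilon.\tag{16}$$

*D. Negative drift.* Put $Z^*=L\log(bS)+\theta X^2S$. Suppose that $Z_n>Z^*$ and that $\mathcal M_n$ does not occur. We claim that the last bracket in (15) is at least $D$.

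This is clear if $|\xi_n|\ge X$. Otherwise $Z_n\le L\log(bs_n)+\theta X^2s_n$, so $s_n\ge S$. Moreover,
$$|\Delta_{n-1}|\le\|A^{-1}\|(s_nX+R_0)\le Rs_n.$$
Since $\Delta_{n-1}\notin\mathcal X(\Sigma_n)$, both $\nu$ and $q^T\Sigma_nq$ exceed $R$. The slot is thus active, with $|c_n|^2\ge2\bar F/R_0$. The choice of $R$ gives $I_n\ge D$, as claimed. Consequently,
$$Z_n\le\max\{Z^*,\,Z_{n-1}+J_n\},\qquad J_n=\kappa_0-D+2\theta|\zeta_{n-1}|^2+D\mathbf 1_{\mathcal M_n}.\tag{17}$$

*E. Moments.* Consider any $m$ consecutive indices $k\ge2$. Separate the even from the odd indices by Cauchy–Schwarz, and apply (16) successively. This gives
$$\mathbb E\exp\Big(2pD\sum_k\mathbf 1_{\mathcal M_k}\Big)\le\big(1+\epsilon\exp(4pD)\big)^{m/2}=2^{m/2}.$$
Also $\mathbb E\exp(4p\theta|\zeta_k|^2)=2^{d/2}$, and the $\zeta_k$ are independent. A second use of Cauchy–Schwarz and the choice of $D$ give
$$\mathbb E\exp\Big(p\sum_kJ_k\Big)\le2^{-m}.$$
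Since $Z_1\le\kappa+2\theta|\zeta_0|^2$, the same argument shows that $\mathbb E\exp(pZ_1+p\sum_{k=2}^nJ_k)\le\kappa$. Iterating (17), we conclude that
$$\sup_n\mathbb E\exp(pZ_n)\le\exp(pZ^*)\sum_{m\ge0}2^{-m}+\kappa<\infty.$$

Now $s_{n+1}\le\exp(Z_n)$ and $Q_n\le Z_n/\theta$, and $p$ was arbitrary. Hence all moments of $s_n$, $e_n$ and $\Delta_n=A^{-1}(e_{n+1}-w_n)$ are bounded. The claim for the plant state follows from Minkowski's inequality applied to
$$x_{n+1}=(A+B\Psi)x_n-B\Psi\Delta_n+w_n.$$
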